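# Easy Worlds, Hard Sums: A Tight Feature-Count Lower Bound for Multiverse Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiverse Bayesian optimization models an objective as a sum of $M$ independent finite-feature Gaussian processes, called worlds. Its regret guarantee requires a query budget proportional to the total feature count $r$. We show that this budget can be necessary even when every world is easy to optimize. For fixed $M\ge2$, accuracy and noise level, we construct stationary worlds on a Boolean cube with polynomially many points in $r$. Each world alone is nearly maximized with $O(\log^6 r)$ noisy queries, and exactly maximized with high probability using $r^{o(1)}$. For their sum, the best attainable expected value stays near a $1/\sqrt M$ fraction of the expected maximum at every budget from order $\log^6 r$ to order $r$. Upper confidence bound acquisition is therefore query-optimal on this sum up to a constant factor. The lower bound also covers adaptive linear measurements of the coefficients. With noiseless measurements of that kind, we prove that $1/\sqrt M$ is asymptotically the worst possible fraction for hierarchical worlds of large arity.

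## 1 Introduction

Adding kernels is a standard way to give a Bayesian optimization (BO) surrogate several kinds of structure. Multiverse Bayesian Optimization (MvBO; Anonymous, 2027) assigns $r_m$ features to the $m$-th kernel and fits all coefficients jointly. Under a well-specified prior, its upper confidence bound (UCB) rule has best-query regret $\tilde O(\sqrt{r/T})$, where $r=\sum_m r_m$.

A feature count can greatly overstate the difficulty of a world, because an optimizer need not learn most of the coefficients. It is natural to ask whether each $r_m$ can be replaced by the number of queries that world actually needs. Several facts suggest that it can. Information gain is subadditive over kernels. Maximizers of worlds on disjoint coordinates can be concatenated. Easy continuous random energy models on a common tree have an easy sum (Section 5).

We show that no such improvement is possible, even with a polynomial loss. Our contributions are:

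- We construct stationary worlds that individually need polylogarithmically many queries, while their sum needs $\Theta(r)$. With two worlds and fixed noise, $O(\log^6r)$ queries reach 99% of either expected maximum, but reaching 72% for the sum takes $\Omega(r)$.
- We determine the optimal value for this sum, to any fixed relative accuracy, throughout the intervening budgets. It is the value obtained by optimizing one world and ignoring the rest (Theorem 1).
- We prove that the resulting factor $\sqrt M$ is extremal among hierarchical worlds of large arity, under noiseless linear measurements (Theorem 2).

## 2 Preliminaries

**Worlds.** Let $\mathcal X$ have $N$ points. World $m$ is $f_m(x)=\omega^{(m)\top}\phi_m(x)$ with $\phi_m:\mathcal X\to\mathbb R^{r_m}$. Concatenation gives $f=\sum_m f_m=\omega^\top\Phi$, where $\omega\sim\mathcal N(0,I_r)$. On a Boolean cube, viewed as an additive group, a world is *stationary* if its kernel depends only on $x-x'$.

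**Policies and regret.** A policy for $F\in\{f,f_1,\dots,f_M\}$ knows the features and the noise variance $\sigma^2$. It adaptively queries at most $T$ distinct points, including any initial design, and observes $F(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its best-query regret is $s_T=\max F-\max_tF(x_t)$. Define

$$w(F)=\mathbb E\max_xF(x),\qquad V_T(F)=\sup_{\text{policies}}\mathbb E\max_{t\le T}F(x_t).$$

The least expected regret is $w(F)-V_T(F)$.

A *linear policy* names in each round a point $x_t$ and a vector $a_t$ with $\|a_t\|\le\max_x\|\Phi(x)\|$. It observes $a_t^\top\omega$ plus noise and is scored by $\max_tf(x_t)$. Its optimal value satisfies $V_T^{\rm lin}(f)\ge V_T(f)$. Such a policy can observe worlds separately or measure features chosen from the data.

**The guarantee under study.** Let $\sigma>0$ and $\kappa^2=\max_x\|\Phi(x)\|^2$. Lemma 1 and Theorem 1 of Anonymous (2027), which follow Srinivas et al. (2010), concern UCB over unqueried points. With $\beta_t=2\log(N^2t^2\pi^2/6)$, they give, with probability at least $1-1/N$,

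$$s_T^2\le\frac{4\kappa^2\beta_T\,r}{T}\cdot\frac{\log(1+\kappa^2T/(r\sigma^2))}{\log(1+\kappa^2/\sigma^2)}.\tag{1}$$

## 3 A Multiverse of Incompatible Trees

Each world will be a finite-feature branching random walk. Choosing a branch in one tree will use up freedom to choose in the others.

### 3.1 The Domain and Its Trees

Fix $M\ge2$ and $\epsilon\in(0,1/10)$. Set $\eta=\epsilon^2/(16M^2)$, and let $B$ be the least power of two with $B\ge2M/\epsilon$. Let $n$ tend to infinity through powers of two. Constants may depend on $M$ and $\epsilon$ unless called absolute.

Let $\mathcal X$ be the polynomials in $z$ of degree below $n$ over the field with $n$ elements. Additively, this is a Boolean cube with $N=n^n$ points. Put

$$\theta=\sqrt{2\log n},\qquad H=\sqrt{2\log N}=\theta\sqrt n.$$

Choose distinct field elements $\alpha_1,\dots,\alpha_M$. For $0\le t\le n$, let $U_{m,t}\subseteq\mathcal X$ be the multiples of $(z-\alpha_m)^t$. Its cosets are the depth-$t$ *nodes* of tree $m$, a complete $n$-ary tree whose leaves are the points. Coprimality gives

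$$\Big|\bigcap_mU_{m,t_m}\Big|=n^{(n-\sum_mt_m)_+}.\tag{2}$$

Thus nodes of different trees whose depths total at least $n$ share at most one point.

### 3.2 Finite Features

A character is a homomorphism $\mathcal X\to\{\pm1\}$. Let $\Gamma_{m,t}$ be the group of $n^t$ characters equal to one on $U_{m,t}$. For each $m$ and $1\le t\le n$, draw $D=\lceil N^\eta\rceil$ independent uniform characters from $\Gamma_{m,t}\setminus\Gamma_{m,t-1}$. Let $\psi_{m,t}(x)$ list their values divided by $\sqrt D$, and set

$$\phi_m(x)=n^{-1/2}\big(\psi_{m,1}(x),\dots,\psi_{m,n}(x)\big).$$

Each world is stationary with unit variance. We have $r=MnD=N^{\eta+o(1)}$ and $n=o(\log r)$.

Group the levels into $B$ blocks of length $\ell=n/B$. For $0\le b<B$, define the unit vector $\Psi_{m,b}=\ell^{-1/2}(\psi_{m,t})_{b\ell<t\le(b+1)\ell}$.

**Proposition 1 (Feature geometry).** *Let $\mu=D^{-1/3}$, $n_1=\lfloor(1-3\eta)n\rfloor$ and $d=\lfloor\log_2r\rfloor$. There is a constant $C_0$ such that the following hold for every $m$, with probability $1-o(1)$.*

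*(F1) If $x-x'\notin U_{m,t}$, then $\psi_{m,t}(x)^\top\psi_{m,t}(x')\le\mu$.*

*(F2) No character drawn for another world belongs to $\Gamma_{m,n_1}$.*

*(F3) If $1\le b<B$ and $x_1,\dots,x_d$ are linearly independent over $\mathbb F_2$ modulo $U_{m,b\ell}$, then the average of $(\Psi_{m,b}(x_i)^\top\Psi_{m,b}(x_j))^2$ over $i<j$ is at most $C_0/r$.*

From now on, the features are fixed and satisfy (F1)–(F3).

## 4 Regret Analysis

### 4.1 Explained Variance

If the posterior covariance of $\omega$ is $I-Q$, the observations have explained variance $\Phi(x)^\top Q\Phi(x)$ at $x$. The prior variance is $M$. The next lemma says that, at almost every point, the explained part is little more than the variance of a single world.

**Lemma 1 (Few well-explained points).** *There is a constant $c_0\in(0,1)$ with the following property. If $0\preceq Q\preceq I_r$ and $\operatorname{tr}Q\le c_0r$, then at most $(Br^2)^M$ points satisfy $\Phi(x)^\top Q\Phi(x)>(1+\epsilon/2)^2$.*

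### 4.2 The Separation

**Theorem 1 (Easy worlds with a hard sum).** *Fix $M\ge2$ and $\epsilon\in(0,1/10)$. There are constants $c,C>0$ such that the worlds of Section 3 have the following properties for all large $n$. Here $0\le\sigma^2\le r$ and $\nu=1+\sigma^2$.*

*(a) Each world has $w(f_m)\le H$, and $V_T(f_m)\ge(1-\epsilon)H$ for $T\ge\nu\log^6r$. For fixed $\sigma$, some policy queries the exact maximizer of $f_m$ within $r^{o(1)}$ queries, with probability $1-o(1)$.*

*(b) The sum has $w(f)=(1-o(1))\sqrt M\,H$, but*

$$(1-\epsilon)H\le V_T(f)\le V_T^{\rm lin}(f)\le(1+\epsilon)H\qquad\text{for }\ \nu\log^6r\le T\le c\nu r.$$

*(c) If $\sigma>0$, then UCB on the sum has $\mathbb Es_T\le\epsilon H$ at $T=\lceil C\nu r\rceil$.*

*Proof sketch.* Greedy descent in one tree collects about $H$. The trees share so little structure that the maximum of the sum behaves like that of $N$ independent variables of variance $M$. Lemma 1 and a stopping argument limit every policy to about $H$. Appendix A gives the full proofs.

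For $1\le\sigma^2\le r$ and $T=\lfloor c\nu r\rfloor$, every policy therefore has expected regret $\Omega(\sigma\sqrt{r\log N/T})$. This matches (1) up to a constant, including the logarithm.

The theorem also rules out other world-by-world bounds. At fixed noise, any subadditive complexity measure that bounds the budget needed for near-optimality must charge $\Omega(r)$ to some world that needs only $O(\log^6r)$ queries.

### 4.3 The Factor $\sqrt M$ Is Extremal

Call a world *hierarchical of arity $q$* if $\mathcal X$ maps onto the leaves of a complete $q$-ary tree of depth $n_m$ and $\phi_m=(y_{m,t}\psi_{m,t})_{t\le n_m}$, where:

- the amplitudes satisfy $y_{m,1}\ge\dots\ge y_{m,n_m}>0$;
- $\psi_{m,t}(x)$ is a unit vector determined by the depth-$t$ ancestor of $x$;
- vectors of distinct siblings have inner product at most $1/q$.

No relation between the trees of different worlds is assumed.

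**Theorem 2 (Matching guarantee).** *For any $M$ hierarchical worlds of arity $q\ge2$, with $\sigma=0$ and $T>q\sum_mn_m$,*

$$V_T^{\rm lin}(f)\ge\Big(1-\frac{C'M}{\sqrt{\log q}}\Big)\frac{w(f)}{\sqrt M},$$

*where $C'$ is an absolute constant.*

By (F1), the worlds of Section 3 are hierarchical with $q=n$. Hence $1/\sqrt M$ is the exact limiting worst-case fraction for this class, as $q\to\infty$, at the budget of Theorem 2.

## 5 Related Work

**Sum kernels and lower bounds.** Guarantees for sum kernels usually add the components' information gains (Krause & Ong, 2011; Kandasamy et al., 2015). For minimax cumulative regret over a ball of the kernel's Hilbert space, Ma & Scarlett (2026) prove a general $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound, where $\gamma_T$ is the maximum information gain. In that setting, large information gain makes a kernel hard. Bayesian lower bounds are known for particular priors (Grünewälder et al., 2010; Scarlett, 2018), and $r$ independent values already give a hard prior of rank $r$. Theorem 1 differs in obtaining the full $\Omega(r)$ bound from summands that are provably easy.

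**Random energy models.** The closest work is by Addario-Berry & Maillard (2020). They show that a continuous random energy model can be efficiently near-optimized exactly when its covariance profile is concave. Concavity survives addition, so these models on a common tree cannot give our separation. We borrow their greedy descent, their estimation of nodes from leaf averages, and their division of a tree into blocks. Bolthausen & Kistler (2006) compute the free energy of nonhierarchical sums, using second moments and comparison with a single hierarchy. We use both ideas to bound maxima. These models have independent node variables. Ours has far more nodes than features, and Lemma 1 is what carries the lower bound to a constant fraction of the feature count.

**Tools.** Equation (2) is the property behind the digital nets of Faure (1982). The features are random Fourier features (Rahimi & Recht, 2007). The entropy bound in Appendix A.7 is due to Russo & Zou (2016).

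## 6 Conclusion

The total feature count in the MvBO guarantee cannot be replaced by any polynomial in the worlds' own query complexities and $\log N$. On our example, joint UCB uses the optimal budget up to a constant. With a small constant fraction of that budget, no policy gains appreciably from using more than one world.

## Limitations and Future Work

Our kernels are constructed for the separation, and we make no claim about fixed squared exponential or Matérn kernels. Theorem 2 requires hierarchical worlds and noiseless linear measurements. We do not know whether a $1/\sqrt M$ fraction is attainable for all stationary worlds that are individually easy.

## A Mathematical Appendix

We use the following consequence of Jensen's inequality. If $E$ is a nonempty random set and $\mathbb E\sum_{x\in E}e^{\lambda Z_x}\le Le^{\lambda^2s^2/2}$ for all $\lambda>0$, then

$$\mathbb E\max_{x\in E}Z_x\le s\sqrt{2\log L}.\tag{3}$$

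In particular, $w(f_m)\le H$ and $w(f)\le\sqrt MH$. For $F\in\{f,f_m\}$, a union bound gives $\mathbb E\|F\|_\infty^2=O(H^2)$. An event of probability $o(1)$ therefore contributes $o(H)$ to any expected value or regret.

### A.1 Proof of Proposition 1

**(F1).** For $u\notin U_{m,t}$, a sampled level-$t$ character has $\mathbb E\chi(u)=-\mathbf 1\{u\in U_{m,t-1}\}/(n-1)\le0$. Hoeffding's inequality bounds the total failure probability by $MnNe^{-D\mu^2/2}=o(1)$.

**(F2).** For $m'\ne m$, equation (2) gives

$$|\Gamma_{m',t}\cap\Gamma_{m,n_1}|=\frac{N}{|U_{m',t}+U_{m,n_1}|}=n^{(t+n_1-n)_+}.$$

This group has at most $n^{t+n_1-n}$ nontrivial elements. A sampled level-$t$ character of world $m'$ lies in it with probability at most $2n^{n_1-n}\le2N^{-3\eta}$. The total failure probability is at most $2MrN^{-3\eta}=o(1)$.

**(F3).** Fix $m$, $b$ and an independent tuple. The block contains $R=r/(MB)$ independent characters. The law of each is invariant under multiplication by $\Gamma_{m,b\ell}$. By linear independence, that group realizes every sign pattern on the tuple. Hence each vector $(\chi(x_i))_{i\le d}$ is uniform on $\{\pm1\}^d$.

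For a unit vector $(a_{ij})_{i<j}$, the variable $\sum_{i<j}a_{ij}\chi(x_i)\chi(x_j)$ has mean zero, variance one and absolute value at most $d$. Put $u=d\log N+d^2=O(d^2)$. Since $d\sqrt{u/R}\to0$, Bernstein's inequality shows that its average over the block exceeds $2\sqrt{u/R}$ with probability at most $e^{-u}$.

Take a union bound over $m$, $b$, the tuples, and a $1/2$-net of at most $5^{d^2/2}$ unit vectors. The failure probability is at most $MBN^d5^{d^2/2}e^{-u}=o(1)$. The norm of a vector is at most twice its largest inner product with the net, so otherwise

$$\sum_{i<j}\big(\Psi_{m,b}(x_i)^\top\Psi_{m,b}(x_j)\big)^2\le16u/R=O(d^2/r).\qquad\square$$

### A.2 Proof of Lemma 1

Set $\delta=\eta/B$ and $c_0=\delta^2/(C_0+1)$. Let $Q_{m,b}$ be the principal submatrix of $Q$ on block $(m,b)$. Its eigenvalues lie in $[0,1]$, so $\|Q_{m,b}\|_F^2\le c_0r$.

For $1\le b<B$, call a depth-$b\ell$ node of tree $m$ *exposed* if it contains a witness $x$ with $\Psi_{m,b}(x)^\top Q_{m,b}\Psi_{m,b}(x)>\delta$.

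**Each pair $(m,b)$ has fewer than $r^2$ exposed nodes.** Otherwise, choose witnesses in $r^2$ distinct nodes, and sample $x_1,\dots,x_d$ independently and uniformly from them. Modulo $U_{m,b\ell}$, the first $i-1$ samples span at most $2^{i-1}$ nodes. The tuple is thus dependent with probability at most $2^d/r^2\le1/r$.

Let $G=\mathbb E\,\Psi_{m,b}(x_1)\Psi_{m,b}(x_1)^\top$. Exchangeability and (F3) give

$$\|G\|_F^2=\mathbb E\big(\Psi_{m,b}(x_1)^\top\Psi_{m,b}(x_2)\big)^2\le(C_0+1)/r.$$

Then $\delta<\operatorname{tr}(Q_{m,b}G)\le\|Q_{m,b}\|_F\|G\|_F\le\delta$, a contradiction.

**Counting points.** Given $x$, let $b_m$ be the largest $b$ for which its depth-$b\ell$ node in tree $m$ is exposed. Set $b_m=0$ if there is none.

If $\sum_mb_m\ge B$, these $M$ nodes determine $x$ by (2). Each is a root or is exposed, so there are at most $(Br^2)^M$ such points.

For any other point, the blocks with $b\le b_m$ number fewer than $B+M$. They form a part of $\Phi(x)$ of squared norm at most $1+M/B$. Each remaining block has norm at most $\sqrt{\delta/B}$ after multiplication by $Q^{1/2}$. The triangle inequality gives

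$$\|Q^{1/2}\Phi(x)\|\le\sqrt{1+M/B}+M\sqrt{B\delta}\le1+\epsilon/4+\epsilon/4.\qquad\square$$

### A.3 The Upper Bound on $V_T^{\rm lin}$

Take $c=c_0/M$ and $T\le c\nu r$, so that $T\le r^2$. Condition on the policy's internal randomness, and let $\mathcal F_t$ be generated by the first $t$ observations.

Write the posterior as $\mathcal N(\hat\omega_t,\Sigma_t)$ and put $Q_t=I-\Sigma_t$. Gaussian conditioning gives

$$Q_t-Q_{t-1}=\frac{\Sigma_{t-1}a_ta_t^\top\Sigma_{t-1}}{a_t^\top\Sigma_{t-1}a_t+\sigma^2},\qquad \hat\omega_t-\hat\omega_{t-1}\mid\mathcal F_{t-1}\sim\mathcal N(0,Q_t-Q_{t-1}),$$

with a zero update if the denominator vanishes. Thus $Q_t$ is increasing and $\mathcal F_{t-1}$-measurable. Since $\Sigma_{t-1}^2\preceq\Sigma_{t-1}\preceq I$, each increment has trace at most $M/(M+\sigma^2)\le M/\nu$. Hence $\operatorname{tr}Q_T\le c_0r$.

Define the increasing, $\mathcal F_{t-1}$-measurable sets

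$$E_t=\{x_1,\dots,x_t\}\cup\{x:\Phi(x)^\top Q_t\Phi(x)>(1+\epsilon/2)^2\}.$$

Lemma 1 gives $|E_T|\le L:=r^{2M+1}$ for large $n$.

Let $\tau_x$ be the number of rounds $t\le T$ with $x\notin E_t$. This is a stopping time, because $\{\tau_x\le t\}=\{x\in E_{t+1}\}$ for $t<T$. Put $A_x=\hat\omega_{\tau_x}^\top\Phi(x)$.

The martingale $\hat\omega_t^\top\Phi(x)$ has conditionally Gaussian increments. Their variances up to $\tau_x$ total $\Phi(x)^\top Q_{\tau_x}\Phi(x)\le(1+\epsilon/2)^2$. Optional stopping of the exponential martingale gives $\mathbb Ee^{\lambda A_x}\le e^{\lambda^2(1+\epsilon/2)^2/2}$.

Given $\mathcal F_{\tau_x}$, the residual $f(x)-A_x$ is centered Gaussian with variance at most $M$. The event $\{x\in E_T\}=\{\tau_x<T\}$ belongs to $\mathcal F_{\tau_x}$. Therefore

$$\mathbb E\sum_{x\in E_T}e^{\lambda(f(x)-A_x)}\le e^{\lambda^2M/2}\,\mathbb E|E_T|\le Le^{\lambda^2M/2}.$$

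Every named point lies in $E_T$. Applying (3) to $A_x$ and to the residuals gives

$$\mathbb E\max_tf(x_t)\le(1+\epsilon/2)H+H\sqrt{M(2M+1)(\eta+o(1))}\le(1+\epsilon)H.\qquad\square$$

### A.4 The Maximum of the Sum

Let $Z$ count the points with $f(x)\ge\sqrt MH$. Gaussian tail estimates give $1/(3H)\le\mathbb EZ\le1$ for large $n$.

For $u=x-x'\ne0$, let $a(u)<n$ be the total multiplicity of $\alpha_1,\dots,\alpha_M$ as roots of $u$. By (F1), the correlation of $f(x)$ and $f(x')$ is at most $\rho=a(u)/(Mn)+\mu$. A tail bound for their sum shows that both points are counted with probability at most

$$e^{-H^2/(1+\rho)}\le N^{-2+2\rho}\le2N^{-2}n^{a(u)}.$$

The last step uses $M\ge2$ and $N^{2\mu}\to1$.

There are at most $n^M$ multiplicity vectors. By (2), each vector with total $a$ occurs for at most $n^{n-a}$ polynomials. Thus $\sum_{u\ne0}n^{a(u)}\le n^MN$ and $\mathbb EZ^2\le1+2n^M$. For large $n$,

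$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge n^{-M-2}.$$

Gaussian concentration gives $\mathbb P(\max f\ge w(f)+s)\le e^{-s^2/(2M)}$. Comparing the two bounds,

$$w(f)\ge\sqrt MH-\sqrt{2M(M+2)\log n}=(1-o(1))\sqrt MH.\qquad\square$$

### A.5 Searching One World

Fix $m$. For a depth-$t$ node $v$, let $g(v)$ be the inner product of $\psi_{m,t}(v)$ with its coefficient block. These variables are standard Gaussian, and different levels are independent. Let $S(v)$ be the sum of $g$ along the path to $v$.

A character in $\Gamma_{m,t}$ is constant on $v$, and every other character averages to zero there. This has three consequences:

- The values of $g$ on the children of any node sum to zero.
- The average of $\sqrt nf_m$ over $v$ is $S(v)$.
- By (F2), the average of $\sqrt nf$ over $v$ is also $S(v)$ when $t\le n_1$.

Call a path from the root *nearly greedy* if it always moves to a child whose value of $g$ is within one of the largest.

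**Lemma 2 (Nearly greedy paths).** *Fix $\zeta\in(0,1/2)$. With probability $1-o(1)$, every nearly greedy path has $S\ge\theta(t-3\zeta n)$ at every depth $t$.*

*Proof.* Call an internal node *poor* if all its children have $g<(1-\zeta)\theta$. By (F1) and Slepian's inequality, this is no more likely than for child values $\sqrt{1-\mu}Z_i+\sqrt\mu Z_0$, with independent standard Gaussians $Z_i$. For large $n$, its probability is at most

$$\mathbb P(\sqrt\mu Z_0<-1/2)+\mathbb P\Big(\max_{1\le i\le n}Z_i<(1-\zeta)\theta+1\Big)\le2e^{-n^\zeta}.$$

These events are independent along a fixed path. Some path has at least $\zeta n$ poor nodes with probability at most $N2^n(2e^{-n^\zeta})^{\zeta n}=o(1)$.

A nearly greedy step gains at least $(1-\zeta)\theta-1$ at a node that is not poor. It gains at least $-1$ at a poor node, since the children sum to zero. Hence $S\ge(t-\zeta n)(1-\zeta)\theta-n\ge\theta(t-3\zeta n)$. $\square$

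**Probing a node.** Let $F=f_m$, or let $F=f$ and restrict to depths at most $n_1$. To probe $v$, sample $\lceil\nu n^4\rceil$ independent uniform points of $v$. Estimate $S(v)$ by $\sqrt n$ times the mean observation.

With probability $1-o(1)$, we have $\|F\|_\infty\le2\sqrt MH$. Conditional on such an $F$ and on the past, the observations are independent and sub-Gaussian with variance proxy $O(\nu n\log n)$. The estimate errs by more than $1/2$ with probability $e^{-\Omega(n^2/\log n)}\le N^{-2}$. The same holds with the noise removed. We may thus assume that up to $N$ probes are all accurate in both senses.

If $T'$ points are sampled from nodes of size at least $N'$, a repeat occurs with probability at most $T'^2/N'$. The policies below stop if they would repeat a point.

**Approximate maximization.** Probe all children of the current node, move to the best estimate, and continue to depth $n_1$. This uses at most $2\nu n^6\le\nu\log^6r\le N^{\eta+o(1)}$ queries. Every probed node has at least $N^{3\eta}$ points, so repeats have probability $o(1)$.

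The path is nearly greedy. By Lemma 2 with $\zeta=\eta$, some point sampled from its last node has $F(x)\ge(1-6\eta-o(1))H$. Since $6\eta<\epsilon$, this proves the lower bounds on $V_T$ in both (a) and (b).

**Exact maximization.** Fix $\sigma$ and $\zeta\in(0,1/11)$, and put $W(v)=S(v)-\theta t$ at depth $t$. Lemma 2, with parameter $\zeta^2/12$, shows that the maximizing leaf has $W\ge-\zeta^2n\theta/4$ with probability $1-o(1)$.

We use the standard exponential change of measure. For a fixed depth-$t$ node, $n^te^{\theta W(v)}$ is a probability density. Under it, $W$ along the path is a standard Gaussian random walk. By the maximal inequality for this walk, the expected number of leaves that have $W\ge-\zeta^2n\theta/4$ and an ancestor with $W<-\zeta n\theta$ is at most

$$e^{\zeta^2n\theta^2/4}\,e^{-\zeta^2n\theta^2/2}=N^{-\zeta^2/2}.$$

So all ancestors of the maximizer have $W\ge-\zeta n\theta$ with probability $1-o(1)$. The same density bounds the expected number of nodes with $W\ge-\zeta n\theta-1$ by $(n+1)e^{\zeta n\theta^2+\theta}=N^{2\zeta+o(1)}$.

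Starting at the root, probe the children of every retained node. Retain those whose estimated $W$ is at least $-\zeta n\theta-1/2$. Continue to depth $\lfloor(1-7\zeta)n\rfloor$, aborting after $N^{3\zeta}$ samples. Then query all unqueried points in the retained nodes of that depth.

Markov's inequality shows that an abort has probability $o(1)$. Repeats have probability at most $N^{-\zeta}$. With probability $1-o(1)$, the maximizer is therefore queried within $N^{3\zeta}(1+nN^{7\zeta})\le N^{11\zeta}$ queries. Letting $\zeta\to0$ sufficiently slowly gives $r^{o(1)}$.

Together with A.3 and A.4, this proves Theorem 1(a) and (b). $\square$

### A.6 Proof of Theorem 1(c)

Write $T=K\nu r$, and use (1) with $\kappa^2=M$. For large $n$, we have $T\le N$ and $\beta_T\le5H^2$. Moreover,

$$1+KM\nu/\sigma^2\le(1+KM)(1+M/\sigma^2),\qquad \nu\log(1+M/\sigma^2)\ge1.$$

Hence $s_T^2\le20MH^2(1+\log(1+KM))/K$ with probability at least $1-1/N$. This is at most $\epsilon^2H^2/4$ once $K$ exceeds a suitable constant $C$. The failure event contributes $o(H)$. $\square$

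### A.7 Proof of Theorem 2

Here $\theta=\sqrt{2\log q}$, and $\operatorname{Ent}$ denotes Shannon entropy. List all $J=\sum_mn_m$ levels by nonincreasing amplitude $y_1\ge\dots\ge y_J$, preserving the order within each world. Put $Y=\sum_jy_j$ and $y_{J+1}=0$.

Let $\xi_j(x)$ be the child index of $x$ at level $j$. Then $f=\sum_jy_jg_j$, where the $g_j$ are independent unit-variance Gaussian fields and $g_j(x)$ is indexed by $\xi_{\le j}(x)$. Let $\xi^*$ be the string of a maximizer $x^*$, and put $h_j=\operatorname{Ent}(\xi_j^*\mid\xi_{<j}^*)$.

**Bounding the maximum.** Let $G_a$ be centered Gaussians of variance $j$, and let $A$ be any random index, with law $p$. Jensen's inequality gives

$$\mathbb E[\lambda G_A+\log p(A)]\le\log\sum_ap(a)\,\mathbb Ee^{\lambda G_a}=\lambda^2j/2.$$

Thus $\mathbb EG_A\le\sqrt{2j\operatorname{Ent}(A)}$. Apply this to $\sum_{i\le j}g_i(x^*)$. Summation by parts and Cauchy–Schwarz give

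$$w(f)\le\sum_j(y_j-y_{j+1})\sqrt{2j(h_1+\dots+h_j)}\le\Big(2Y\sum_jy_jh_j\Big)^{1/2}.\tag{4}$$

**One step.** Consider at most $q$ sibling values $G_1,G_2,\dots$, offsets $b_1\ge b_2\ge\cdots$, and a law $p$ on their indices. Sudakov–Fernique comparison with independent Gaussians of variance $1-1/q$ gives, for an absolute constant $C_1$,

$$\mathbb E\max_{i'\le i}G_{i'}\ge\sqrt{2\log i}-C_1\ge(2/\theta)\log i-C_1.$$

So $\mathbb E\max_{i'}(G_{i'}+b_{i'})\ge b_i+(2/\theta)\log i-C_1$ for every $i$. Nonnegativity of relative entropy against the law proportional to $1/i$ gives $\sum_ip_i\log i\ge\operatorname{Ent}(p)-\log(1+\log q)$. Averaging over $i\sim p$ yields, for an absolute $C_2\ge C_1$,

$$\mathbb E\max_i(G_i+b_i)\ge\sum_ip_ib_i+(2/\theta)\operatorname{Ent}(p)-C_2.\tag{5}$$

This inequality does not depend on the ordering of the offsets.

**The policy.** For a prefix $\xi_{<j}$ of positive probability under $\xi^*$, let $p$ be the conditional law of the next index. Define $\Pi_J=0$ and

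$$\Pi_{j-1}(\xi_{<j})=(2/\theta)y_j\operatorname{Ent}(p)+\sum_ip_i\,\Pi_j(\xi_{<j},i).$$

Then $\Pi_0=(2/\theta)\sum_jy_jh_j$.

At step $j$, measure the $q$ sibling values $G_i$ selected by the current prefix. They use a fresh coefficient block, so they are independent of the past. Choose the index with $p_i>0$ that maximizes $y_jG_i+\Pi_j(\xi_{<j},i)$. By (5), this maximum has conditional expectation at least $\Pi_{j-1}(\xi_{<j})-C_2y_j$.

The final string has positive probability, so it belongs to a point of $\mathcal X$. Name that point. Writing $V=V_T^{\rm lin}(f)$, telescoping gives $V\ge\Pi_0-C_2Y$. With (4), this yields $w(f)^2\le\theta Y(V+C_2Y)$.

Alternatively, descend greedily in the world with the largest total amplitude, and name a fixed point mapped to the resulting leaf. The other worlds contribute zero in expectation, so $V\ge(\theta-C_2)Y/M$ when $\theta>2C_2$. Combining the two bounds,

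$$w(f)^2\le MV^2\,\frac{\theta}{\theta-C_2}\Big(1+\frac{C_2M}{\theta-C_2}\Big).$$

This proves the theorem for $\theta>2C_2$. Otherwise it follows from $V\ge0$ by enlarging $C'$. $\square$
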